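# Non-crossing quantile regression at all levels needs only n − p planes when the region contains the design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Non-crossing regression quantiles are estimated jointly, so the fit at one level depends on which other levels are included. It is shown that all levels in $(0,1)$ can be included at once, and the problem solved exactly, if crossing is forbidden on a polytope containing the design points. With $n$ observations, $p$ covariates and a design of full rank, some solution uses at most $n-p$ planes, whatever the levels and their weights. With equal weight on all levels, a solution is given by one least absolute deviations problem of polynomial size. If in addition the data have a joint density, then almost surely this solution is unique, it consists of exactly $n-p$ planes, and each observation lies on exactly one of them. Estimates on increasingly fine, equally weighted, uniform grids then eventually coincide with it. If the polytope omits design points, the number of planes can be exponential in $p$ with only $3p+2$ observations.

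*Some key words:* Crossing quantile curves; Gini mean difference; Linear programming; Order statistics; Quantile regression process; Regression ranks.

## 1. INTRODUCTION

The regression quantiles of Koenker and Bassett (1978) form a step function of the quantile level, and the whole function can be computed by parametric linear programming (Koenker and d'Orey, 1987). The number of steps depends on the data, and is $O_p(n\log n)$ under standard conditions (Portnoy, 1991). However, the fitted planes may cross, in which case they do not describe a distribution.

Bondell, Reich and Wang (2010) removed the crossing by minimizing the total check loss over a finite grid of levels, subject to the planes being ordered on a polytope. The price is that every estimate depends on the grid. In their analysis of tropical cyclones, the slopes at the 0.99 quantile move considerably as other levels are inserted, and their advice is to keep adding levels until the estimates seem to settle. This raises the question of what happens when every level is included. Each new level brings a new constraint, so it is not clear that the estimates ever stop moving, or that the limiting problem has a finite description.

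Existing non-crossing methods for a continuum of levels typically add a model for the dependence on the level. Tokdar and Kadane (2012) represented ordered lines on an interval by two monotone functions and placed priors on them, and Yang and Tokdar (2017) treated general convex regions. Ando and Li (2025) used the corresponding representation on a simplex, which Ando, Hoshino and Tsay (2026) fitted with monotone splines on a grid. Shen et al. (2024) used neural networks with a crossing penalty. These methods do not give the exact minimizer over all non-crossing linear fits. For a finite grid, Szendrei, Bhattacharjee and Schaffer (2024) interpreted the constraint as fused shrinkage, which accounts for tied slopes at neighbouring levels.

A second line of work starts from the dual problem. Carlier, Chernozhukov and Galichon (2017) made the dual variables monotone in the level. Under misspecification, their representation of the response involves a convex envelope that need not be linear in the covariates. Spady and Stouli (2018) assigned one residual to each observation using finitely many basis functions. The general theory of continuous linear programmes gives conditions for solutions with finitely many pieces (Pullan, 1995), but does not supply the count obtained here.

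In this paper, the problem of Bondell et al. (2010) is solved over all levels, with no grid, basis or prior, when the polytope contains the design. For equal weights and continuously distributed data, the solution is a regression analogue of the order statistics. It has $n-p$ planes, a number that does not depend on the data, and the grid estimates reach it after finitely many refinements. All results hold for fixed $n$, and none assumes that the true quantiles are linear. Proofs are in the Appendix.

## 2. THE NON-CROSSING QUANTILE PROCESS

### 2·1. *Reduction to a finite problem*

Let $p\ge1$, and let
$$\mathcal D=\{x\in\mathbb R^p: g_k(x)\ge0,\ k=1,\dots,m\}$$
be a bounded polytope with non-empty interior, where each affine function $g_k$ defines a different facet. For the unit cube, the $g_k$ are the $2p$ functions given by the coordinates and one minus the coordinates. The data are $(x_i,y_i)$ for $i=1,\dots,n$. Except in §4·2, the following conditions are assumed.

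1. Every $x_i$ belongs to $\mathcal D$.
2. The matrix $Z$ with rows $z_i^T=(1,x_i^T)$ has rank $p+1$.

A fit is a family $Q=(Q_\tau)_{0<\tau<1}$ of affine functions, called planes. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$, and let $W$ be a probability measure on $(0,1)$. The problem is to minimize
$$L_W(Q)=\int\sum_{i=1}^n\rho_\tau\{y_i-Q_\tau(x_i)\}\,dW(\tau),\tag{1}$$
subject to $Q_\tau(x)$ being non-decreasing in $\tau$ for every $x\in\mathcal D$. For $W$ with finite support, this is the problem of Bondell et al. (2010). Their choice of equal weights, extended to all levels, corresponds to uniform $W$.

Write $g_{ki}=g_k(x_i)$ and $G_k=\sum_i g_{ki}$, which is positive by Conditions 1 and 2. Call an array $v=(v_{ki})$ a *splitting* of the responses if
$$\sum_{k=1}^m g_{ki}v_{ki}=y_i\qquad(i=1,\dots,n).\tag{2}$$
A splitting attaches an artificial sample to each facet. The $k$th sample has weighted distribution function $F_k(s)=G_k^{-1}\sum_i g_{ki}I(v_{ki}\le s)$, with left-continuous inverse $F_k^{-1}$. Define
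$$\phi_W(t)=\int\{\min(\tau,t)-\tau t\}\,dW(\tau),\qquad 
D_W(v)=\sum_{k=1}^m G_k\int_{-\infty}^{\infty}\phi_W\{F_k(s)\}\,ds .$$

**THEOREM 1.** *Assume Conditions 1 and 2, and let $W$ be arbitrary.*

*(i) The minimum of (1) over non-crossing fits equals the minimum of $D_W$ over splittings, and both are attained. Every minimizing splitting gives a solution of (1) through*
$$Q_\tau(x)=\sum_{k=1}^m g_k(x)F_k^{-1}(\tau).\tag{3}$$

*(ii) Some solution of (1) has the form*
$$Q_\tau=h+\sum_{r=1}^{R}c_r\,g_{k_r}I(\tau>t_r),\qquad R\le n-p-1,\tag{4}$$
*with $h$ affine and all $c_r>0$. In particular, it uses at most $n-p$ planes.*

For uniform $W$, $\phi_W(t)=t(1-t)/2$, so that
$$D_W(v)=\sum_{k=1}^m\frac1{2G_k}\sum_{i<j}g_{ki}g_{kj}\,|v_{ki}-v_{kj}|.\tag{5}$$
The whole process is therefore found by minimizing (5) subject to (2) and sorting each artificial sample. Neither the levels nor the ordering constraints appear in this problem. It is a linear programme with $O(mn^2)$ variables and constraints, and hence is solvable in polynomial time for rational inputs. Each term of (5) is a weighted Gini mean difference, which in unweighted form is the dispersion of Jaeckel (1972) with Wilcoxon scores.

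On the cube, each term of the sum in (4) changes a single slope. Thus, on any grid, some solution has at most $n-p-1$ changes of slope in total over all covariates and all pairs of adjacent levels.

### 2·2. *Form of the solution*

For a non-empty proper subset $S$ of $\{1,\dots,n\}$, let
$$t_{kS}=G_k^{-1}\sum_{i\in S}g_{ki}.$$
This is the fraction of the sample in $S$ when observations are weighted by their distance from the hyperplane of facet $k$. One further condition is needed.

3. The polytope $\mathcal D$ is fixed, $n\ge p+2$, and the whole sample has a joint density on $(\mathcal D\times\mathbb R)^n$.

Condition 3 implies Conditions 1 and 2 with probability one. It does not require independence.

**THEOREM 2.** *Assume Condition 3 and let $W$ be uniform. With probability one, problem (1) has a unique left-continuous solution $\hat Q$, and the following statements hold.*

*(i) The solution consists of exactly $n-p$ planes: there are levels $0=t_0<t_1<\dots<t_{n-p}=1$ and distinct planes $Q^{(1)},\dots,Q^{(n-p)}$ such that $\hat Q_\tau=Q^{(r)}$ for $t_{r-1}<\tau\le t_r$.*

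*(ii) Neighbouring planes meet along a facet: $Q^{(r+1)}-Q^{(r)}=c_rg_{k_r}$ for some $k_r$ and $c_r>0$.*

*(iii) Every observation lies on exactly one of the planes.*

*(iv) For $r=1,\dots,n-p-1$, $t_r=t_{k_rS_r}$, where $S_r$ indexes the observations on or below $Q^{(r)}$.*

Without covariates, the sample quantile function passes through the $n$ order statistics and jumps at the levels $r/n$. Theorem 2 shows that each covariate removes one step. Part (iv) replaces $r/n$ by a weighted fraction of the sample.

The main difficulty is uniqueness. Continuity of the responses is not enough, as the median of an even number of observations suggests, and the proof uses perturbations of the design.

A classical regression quantile in general position interpolates $p+1$ observations. By (iii), the planes here interpolate only $n/(n-p)$ observations on average. Zero residuals, which Bondell et al. (2010) count when tuning their spline estimator, therefore do not count the coefficients of a jointly constrained linear fit.

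### 2·3. *Regression ranks*

For uniform $W$, the dual problem has one variable for each observation. It is to maximize $\sum_i(u_i-1/2)y_i$ subject to
$$\sum_{i=1}^n(u_i-1/2)z_i=0,\qquad \sum_{i\in S}g_{ki}u_i\ge \tfrac12G_kt_{kS}^2\quad\text{for all }k,S.\tag{6}$$
For a single $k$, these inequalities are, after a change of variables, those of the scheduling polyhedron of Queyranne (1993).

**COROLLARY 1.** *Under the conditions of Theorem 2, with probability one the dual problem has a unique solution $\hat u\in(0,1)^n$, and $y_i=\hat Q_{\hat u_i}(x_i)$ for every $i$. For every affine $g$ that is non-negative on $\mathcal D$ and every continuous convex $\psi$ on $[0,1]$,*
$$\sum_{i=1}^n g(x_i)\psi(\hat u_i)\le\sum_{i=1}^n g(x_i)\int_0^1\psi(u)\,du .$$

The $\hat u_i$ are a non-crossing counterpart of the integrated rank scores of Gutenbrunner and Jurečková (1992). By (6), they have mean $1/2$, are uncorrelated with the covariates, and are unchanged when a plane is added to the responses. Each is also a level at which the fitted conditional quantile equals the observed response.

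## 3. REFINING THE GRID

Let $\Delta(W)=\sup_{0<t<1}|W\{(0,t]\}-t|$. For equal weights on the levels $j/(q+1)$, $j=1,\dots,q$, one has $\Delta(W)\le1/q$.

**THEOREM 3.** *Assume Condition 3, and let $\hat Q$ be as in Theorem 2. With probability one there is a $\delta>0$, depending on the data, such that whenever $\Delta(W)<\delta$, the fit $\hat Q$ solves (1), and every solution equals $\hat Q_\tau$ for $W$-almost every $\tau\notin\{t_1,\dots,t_{n-p-1}\}$.*

*In particular, take any non-random sequence of weighted finite grids with $\Delta(W)\to0$. With probability one, for all but finitely many of the grids, the non-crossing estimator is unique and equals $\hat Q_\tau$ at every grid level $\tau$.*

Along such a sequence, the estimate at a retained level eventually stops changing altogether. It is then also unaffected by small changes in the weights. No lower bound for $\delta$ is proved here, so the theorem does not say that a few dozen levels will suffice. For designs on a lattice, however, an explicit grid is available.

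**COROLLARY 2.** *Assume Conditions 1 and 2, and suppose that $qg_{ki}/G_k$ is an integer for all $k$ and $i$. Take any solution with equal weights on the levels $(j-1/2)/q$, $j=1,\dots,q$, and extend it to be constant on each interval $((j-1)/q,\,j/q]$. The result solves (1) for uniform $W$.*

For example, suppose that the design points are vertices of the cube and each covariate takes its two values equally often. Then $q=n/2$ levels solve the problem over all levels.

## 4. OTHER MODELS AND REGIONS

### 4·1. *Regression splines*

Consider linear regression splines in one covariate on $[0,1]$, with B-spline basis $B_1,\dots,B_m$. The vector of basis values lies in a simplex of dimension $m-1$ and visits every vertex. Curves are therefore ordered on $[0,1]$ exactly when the corresponding planes are ordered on this simplex.

If the spline design matrix has full column rank, Theorem 1 applies with $g_k=B_k$. Hence at most $n-m+1$ curves are needed, and for uniform $W$ a solution follows from (5). Theorems 2 and 3 are not claimed for this design, which does not satisfy Condition 3. Splines with a roughness penalty are not covered.

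### 4·2. *Regions that omit design points*

Bondell et al. (2010) allow observations to fall outside $\mathcal D$. The bound of Theorem 1 can then fail badly.

**THEOREM 4.** *For every $p\ge2$ there are data with $n=3p+2$ satisfying Condition 2, and a cube $\mathcal D$ centred at the mean design point, such that for uniform $W$ every solution of (1) uses at least $2^{p-1}-1$ planes. The same is true for these data with the non-crossing constraint removed.*

For the same data, enlarging the cube until it contains the design reduces the number of planes needed to at most $2p+2$. Exponentially long solution paths are known for other parametric programmes (Murty, 1980; Gärtner, Jaggi and Maria, 2012). The construction here uses the tent-map approximation of a parabola from Yarotsky (2017).

## 5. A WORKED EXAMPLE

Let $\mathcal D=[0,5]$, with design points $(1,2,3,4)$ and responses $(0,-3,3,0)$. Then $g_1(x)=x$, $g_2(x)=5-x$ and $G_1=G_2=10$. The classical process consists of the lines $1.5x-6$, $0$ and $1.5x-1.5$, with jumps at $1/3$ and $2/3$. Its integrated loss is $2$, and its lines cross at $x=1$ and $x=4$.

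The non-crossing process for uniform $W$ is
$$\hat Q_\tau(x)=\begin{cases}x-5,&0<\tau\le0.3,\\ 0,&0.3<\tau\le0.7,\\ x,&0.7<\tau<1,\end{cases}$$
with loss $0.45+1.2+0.45=2.1$. Optimality is certified by $\hat u=(37,9,51,23)/60$, which satisfies (6) and has dual value $2.1$.

The solution has the structure described in Theorem 2. There are $n-p=3$ lines, and neighbours meet at an endpoint of $\mathcal D$. The second observation lies on the first line, the first and fourth lie on the second, and the third lies on the last. The jump levels are $g_2(2)/10=0.3$ and $\{g_1(1)+g_1(2)+g_1(4)\}/10=0.7$.

## APPENDIX

### *Proof of Theorem 1*

Let $e_{kS}\in\mathbb R^n$ have entries $g_{ki}I(i\notin S)$, and put $b^W_{kS}=G_k\phi_W(t_{kS})\ge0$. Consider the linear programme
$$\text{minimize }\sum_{k,S}b^W_{kS}c_{kS}\quad\text{subject to}\quad y=\{h(x_i)\}_{i=1}^n+\sum_{k,S}c_{kS}e_{kS},\quad c\ge0,\quad h\text{ affine}.\tag{A1}$$
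Each feasible $(h,c)$ defines a non-crossing fit
$$Q^{h,c}_\tau=h+\sum_{k,S}c_{kS}\,g_kI(\tau>t_{kS}).$$

**LEMMA A1.** *Problem (1), the splitting problem and (A1) attain the same minimum. If $(h,c)$ solves (A1), then $Q^{h,c}$ solves (1). Conversely, for every solution $Q$ of (1) there is a solution $(h,c)$ of (A1) such that $Q_\tau=Q^{h,c}_\tau$ for $W$-almost every $\tau\notin\{t_{kS}:c_{kS}>0\}$.*

*Proof.* Three constructions are given, none of which increases the objective.

*From (A1) to a fit.* For feasible $(h,c)$,
$$y_i-Q^{h,c}_\tau(x_i)=\sum_{k,S}c_{kS}g_{ki}\{I(i\notin S)-I(\tau>t_{kS})\}.$$
Also,
$$\sum_i g_{ki}\rho_\tau\{I(i\notin S)-I(\tau>t_{kS})\}=G_k\{\min(\tau,t_{kS})-\tau t_{kS}\}.$$
Since $\rho_\tau$ is subadditive and positively homogeneous, $L_W(Q^{h,c})\le\sum b^W_{kS}c_{kS}$.

*From a splitting to (A1).* For each $k$, let $s_1<\dots<s_J$ be the distinct values of $v_{k1},\dots,v_{kn}$. For $j<J$, put $c_{kS}=s_{j+1}-s_j$ at $S=\{i:v_{ki}\le s_j\}$, and put $c_{kS}=0$ at all other sets. Let $h=\sum_kg_k\min_iv_{ki}$. Then $(h,c)$ is feasible, its cost is $D_W(v)$, and $Q^{h,c}$ is the fit (3).

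*From a fit to a splitting.* By Farkas' lemma and the boundedness of $\mathcal D$, the affine functions that are non-negative on $\mathcal D$ are exactly the non-negative combinations of the $g_k$. In particular, the $g_k$ span all affine functions and have no common zero.

Every non-crossing fit can be written as $Q_\tau=\sum_kg_k\eta_k(\tau)$ with each $\eta_k$ non-decreasing. To see this, fix a representation at $\tau=1/2$. On a finite set of levels containing $1/2$, expand the successive increments of $Q$ with non-negative coefficients. The resulting values satisfy
$$\sum_kG_k|\eta_k(\tau)-\eta_k(1/2)|=\Big|\sum_i\{Q_\tau(x_i)-Q_{1/2}(x_i)\}\Big|.$$
Thus $\eta(\tau)$ lies in a compact set that does not depend on the other levels chosen. Tychonoff's theorem and the finite intersection property give a representation on all of $(0,1)$.

Each response is now divided so that all parts of its residual have the same sign. This is the device of comonotone allocation used in risk sharing (Landsberger and Meilijson, 1994). Fix $i$. Put $v_{ki}=0$ when $g_{ki}=0$, and consider only the remaining coordinates. Let $T^-=\{\tau:Q_\tau(x_i)<y_i\}$, and let $T^+$ be its complement in $(0,1)$.

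If both sets are non-empty, the coordinatewise limits $\eta^-=\sup_{T^-}\eta$ and $\eta^+=\inf_{T^+}\eta$ satisfy $\eta^-\le\eta^+$ and $\sum_kg_{ki}\eta_k^-\le y_i\le\sum_kg_{ki}\eta^+_k$. Choose $(v_{ki})_k$ on the segment between them so that (2) holds. If $T^+$ is empty, then $\eta^-$ is finite, because $\eta$ is non-decreasing and $\sum_kg_{ki}\eta_k(\tau)<y_i$. In that case add a common non-negative constant to its coordinates to obtain (2). The case of empty $T^-$ is symmetric.

In every case the differences $v_{ki}-\eta_k(\tau)$ are all non-negative on $T^-$ and all non-positive on $T^+$. Hence
$$\sum_i\rho_\tau\{y_i-Q_\tau(x_i)\}=\sum_{k,i}g_{ki}\rho_\tau\{v_{ki}-\eta_k(\tau)\}
=\sum_kG_k\left[\int_{-\infty}^{\eta_k(\tau)}(1-\tau)F_k(s)\,ds+\int_{\eta_k(\tau)}^\infty\tau\{1-F_k(s)\}\,ds\right].$$
The bracket is at least $\int[\min\{\tau,F_k(s)\}-\tau F_k(s)]\,ds$. If $\tau$ is not a value of $F_k$, equality holds only at $\eta_k(\tau)=F_k^{-1}(\tau)$. Integrating over $\tau$ gives $L_W(Q)\ge D_W(v)$.

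The three infima are therefore equal. Programme (A1) is feasible and bounded below, so it attains its minimum, and the constructions carry a minimizer to the other two problems.

Finally, if $Q$ solves (1), the splitting just constructed and its associated $(h,c)$ are optimal. Equality must then hold in each bracket for $W$-almost every $\tau$. The values of $F_k$ in $(0,1)$ are among the $t_{kS}$ with $c_{kS}>0$, which proves the last assertion. ∎

Part (i) of Theorem 1 follows from the lemma and the second construction. For part (ii), eliminate $h$ by projecting the equations in (A1) onto the orthogonal complement of the columns of $Z$. This leaves $n-p-1$ equations in $c\ge0$, so a basic optimal solution has at most $n-p-1$ positive entries. Its fit has the form (4). ∎

### *Two lemmas on the dual problem*

Let $W$ be uniform, so that $b_{kS}=G_kt_{kS}(1-t_{kS})/2$. The dual of (A1) maximizes $a^Ty$ subject to $Z^Ta=0$ and $e_{kS}^Ta\le b_{kS}$. With $a_i=u_i-1/2$, these constraints become (6). Under the first constraint in (6), the second also holds, with equality, for the empty set and the full set. A pair $(k,S)$, with $S$ non-empty and proper, is called *tight* if its inequality is an equality.

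**LEMMA A2.** *Let all $x_i$ be interior to $\mathcal D$, and let $u$ satisfy (6). Then $u\in(0,1)^n$. If $(k,S)$ is tight, then $u_i<t_{kS}<u_j$ for all $i\in S$ and $j\notin S$.*

*Proof.* Compare the equality for $S$ with the inequalities for $S\setminus\{i\}$ and $S\cup\{j\}$. This gives
$$u_i\le t_{kS}-\frac{g_{ki}}{2G_k},\qquad u_j\ge t_{kS}+\frac{g_{kj}}{2G_k}.$$
The same comparisons for the full and empty sets give $0<u_i<1$. ∎

For a collection $A$ of pairs, let $M_A$ be the matrix whose columns are those of $Z$ and the $e_{kS}$ with $(k,S)\in A$. Let $b_A$ consist of $p+1$ zeros followed by the corresponding $b_{kS}$. All entries are rational functions of the design $X=(x_1,\dots,x_n)$.

Call $X$ *generic* if it has the following properties:

- its points are interior to $\mathcal D$ and $Z$ has rank $p+1$;
- the numbers $t_{kS}$ are distinct for distinct pairs;
- for every $A$, each minor of $M_A$ augmented by the row $b_A^T$ is either identically zero or non-zero at $X$.

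The $t_{kS}$ are distinct as rational functions. Indeed, $t_{kS}$ is in lowest terms with denominator $G_k$, no two $G_k$ are proportional, and for fixed $k$ the numerators differ. Hence Lebesgue-almost every design in $\mathcal D^n$ is generic.

**LEMMA A3.** *Let $X$ be generic, let $u$ satisfy (6), and let $A$ be the collection of tight pairs. Then the columns of $M_A$ are linearly independent.*

*Proof.* Tightness gives $M_A^Ta=b_A$, so adding the row $b_A^T$ does not raise the rank of $M_A$ at $X$. By genericity, the ranks with and without this row are constant on a neighbourhood $\mathcal N$ of $X$. Therefore
$$M_A(X')d=0\quad\Longrightarrow\quad b_A(X')^Td=0\qquad(X'\in\mathcal N).\tag{A2}$$

Relabel the observations so that $u_1\le\dots\le u_n$. By Lemma A2, every tight set has the form $\{1,\dots,i\}$. Let $K_i$ be the set of $k$ for which this set is tight, and abbreviate its level to $t_{ki}$. Then
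$$u_i<t_{ki}<u_{i+1}\qquad(k\in K_i).\tag{A3}$$
A null vector $d$ of $M_A(X)$ amounts to affine functions $f_1,\dots,f_n$ and numbers $d_{ki}$, zero unless $k\in K_i$, such that
$$f_{i+1}-f_i=\sum_kd_{ki}g_k\quad(i<n),\qquad f_j(x_j)=0\quad(j\le n).\tag{A4}$$
In particular, $f_j=0$ whenever $\nabla f_j=0$. For a variable design $X'$, write $\sigma_{ki}=\sum_{j\le i}g_k(x_j')$ and $G_k=\sigma_{kn}$. Then
$$M_A(X')d=\{f_j(x'_j)\}_{j=1}^n,\qquad b_A(X')^Td=\sum_{k,i}d_{ki}\frac{\sigma_{ki}(G_k-\sigma_{ki})}{2G_k}.\tag{A5}$$
The following four steps apply to every null vector.

*Step 1. If $d_{ki}\ne0$, then $\nabla g_k$ is a multiple of $\nabla f_i$ or of $\nabla f_{i+1}$.*

Let $E=\{X':f_j(x_j')=0\text{ for all }j\}$, a product of affine spaces that contains $X$. By (A2), the second expression in (A5) vanishes on $E\cap\mathcal N$, and so vanishes identically as a rational function on $E$.

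Suppose that $\nabla g_k$ is a multiple of neither gradient. Then $g_k(x_i')$ and $g_k(x'_{i+1})$ can be varied freely and independently within $E$. In particular, $E_0=E\cap\{G_k=0\}$ is a hyperplane of $E$. Within $E_0$, one can increase $g_k(x_i')$ and decrease $g_k(x'_{i+1})$ by the same arbitrary amount. This changes $\sigma_{ki}$ and no other $\sigma_{kj}$.

Assume first that no other $G_l$ is proportional to $G_k$ on $E$. Then no other $G_l$ vanishes identically on $E_0$. Clearing denominators in (A5) and restricting to $E_0$ gives $\sum_jd_{kj}\sigma_{kj}^2=0$ there. Varying $\sigma_{ki}$ shows that $d_{ki}=0$.

Assume instead that $G_l=\lambda G_k$ on $E$ for some $l\ne k$. Evaluation at $X$ gives $\lambda>0$, so $g_l$ may be rescaled to make $\lambda=1$. The non-zero affine function $\chi=g_l-g_k$ satisfies $\sum_j\chi(x_j')=0$ on $E$. It is therefore non-constant, it vanishes at the mean design point $\bar x$, and it is constant on each factor $\{f_j=0\}$ of $E$. Thus $f_i\neq 0$ and $\nabla\chi$ is parallel to $\nabla f_i$, which determines $\chi$ up to scale.

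There is only one such $l$. Otherwise three facet functions would lie in a two-dimensional space. After scaling them to equal one at $\bar x$, one would be a convex combination of the other two, and could not define a separate facet.

On $E$ one has $\sigma_{lj}=\sigma_{kj}+\kappa_j$ for constants $\kappa_j$, and $\kappa_i\ne0$ because $t_{li}\ne t_{ki}$ at $X$. Combining the terms for $k$ and $l$ in (A5) and clearing denominators now gives
$$\sum_j\{d_{kj}\sigma_{kj}^2+d_{lj}(\sigma_{kj}+\kappa_j)^2\}=0\quad\text{on }E_0 .$$
Varying $\sigma_{ki}$ yields $d_{ki}+d_{li}=0$ and $d_{li}\kappa_i=0$. Again $d_{ki}=0$.

*Step 2. The functions $g_k$, $k\in K_i$, are linearly independent.*

A linear relation among them is a null vector with every $f_j=0$, and Step 1 makes all its coefficients zero.

At most two facets have gradients on a given line. If there are two, their gradients point in opposite directions, and they will be called an *opposite pair*. Such a pair spans all affine functions with gradient on that line, including the constants. Consequently $K_i$ cannot contain two opposite pairs.

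*Step 3. For every $i<n$,*
$$u_{i+1}\nabla f_{i+1}-u_i\nabla f_i=\sum_kd_{ki}t_{ki}\nabla g_k.\tag{A6}$$

Since $M_A$ has constant rank on $\mathcal N$, projecting $d$ onto its kernel gives a smooth null vector $d(X')$ with $d(X)=d$. Holding $a$ fixed, (A2) gives
$$\{b_A(X')-M_A(X')^Ta\}^Td(X')=0\qquad(X'\in\mathcal N).$$
The term in braces vanishes at $X$. By the product rule, $b_A(X')^Td-a^TM_A(X')d$, with $d$ also held fixed, has zero derivative at $X$. Differentiating (A5) with respect to $x'_j$ gives
$$(u_j-\tfrac12)\nabla f_j=\tfrac12\sum_{k,i}d_{ki}\{I(j\le i)-t_{ki}\}^2\nabla g_k .$$
The difference between the equations for $j=i+1$ and $j=i$ is
$$(u_{i+1}-\tfrac12)\nabla f_{i+1}-(u_i-\tfrac12)\nabla f_i=\sum_kd_{ki}(t_{ki}-\tfrac12)\nabla g_k .$$
Together with (A4), this proves (A6).

*Step 4. Every $d_{ki}$ is zero.*

Suppose that $J=\{k:d_{ki}\ne0\}$ is non-empty for some $i$. There are three cases.

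(a) The gradients $\nabla f_i$ and $\nabla f_{i+1}$ are linearly independent. By Step 1, $J$ divides into sets $J^-$ and $J^+$ whose gradients are parallel to $\nabla f_i$ and $\nabla f_{i+1}$, respectively. Equations (A4) and (A6) give
$$\sum_{k\in J^+}d_{ki}\nabla g_k=\nabla f_{i+1},\qquad\sum_{k\in J^+}d_{ki}t_{ki}\nabla g_k=u_{i+1}\nabla f_{i+1}.$$
So $J^+$ is non-empty, and by (A3) it is not a singleton. It is therefore an opposite pair. The same argument applies to $J^-$, contradicting Step 2.

(b) One of $f_i$ and $f_{i+1}$ is zero. If $f_i=0$, then $f_{i+1}=\sum_{k\in J}d_{ki}g_k$ vanishes at an interior point, so its coefficients have both signs. By Step 1, $J$ is an opposite pair, and hence the two vectors $d_{ki}\nabla g_k$ point in the same direction. But (A6) gives $\sum_{k\in J}(u_{i+1}-t_{ki})d_{ki}\nabla g_k=0$, contradicting (A3). If $f_{i+1}=0$, the same argument applies with the positive weights $t_{ki}-u_i$.

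(c) The two gradients are non-zero and parallel. By Step 1, $J$ is a singleton or an opposite pair, with gradients on the same line.

If $J=\{k\}$, write $f_j=\lambda_j\{g_k-g_k(x_j)\}$ for $j=i,i+1$. These functions agree where $g_k=0$, so $\lambda_ig_k(x_i)=\lambda_{i+1}g_k(x_{i+1})$. Thus $\lambda_i$ and $\lambda_{i+1}$ are non-zero and have the same sign. But (A6) becomes
$$(u_{i+1}-t_{ki})\lambda_{i+1}+(t_{ki}-u_i)\lambda_i=0,$$
contradicting (A3).

If $J$ is an opposite pair, its span contains $f_{i+1}$. Replacing $f_1,\dots,f_i$ by zero then gives another solution of (A4), with a non-zero increment at $i$. This was excluded in case (b).

All $d_{ki}$ therefore vanish. Then $f_1=\dots=f_n$ vanishes at every design point, and is zero by Condition 2. ∎

### *Proofs of Theorem 2 and Corollary 1*

With probability one, $X$ is generic and $y$ lies in none of the finitely many proper subspaces spanned by the columns of $Z$ and fewer than $n-p-1$ of the $e_{kS}$. Fix such data. Let $\hat u$ solve the dual problem, and let $A$ be its collection of tight pairs.

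By complementary slackness, every solution of (A1) has $c$ supported on $A$. By Lemma A3, the solution $(\hat h,\hat c)$ is unique and $|A|\le n-p-1$. By the choice of $y$, at least $n-p-1$ entries of $\hat c$ are positive. Hence $|A|=n-p-1$, $\hat c$ is positive throughout $A$, and $M_A$ is invertible. Every dual solution is tight on $A$, so $\hat u$ is also unique.

Lemma A1 shows that $\hat Q=Q^{\hat h,\hat c}$ solves (1), and that any other solution agrees with it almost everywhere. It is therefore the only left-continuous solution. The levels $t_{kS}$, $(k,S)\in A$, are distinct and lie in $(0,1)$, which gives (i) and (ii).

By Lemma A2, $I(i\notin S)=I(\hat u_i>t_{kS})$ for $(k,S)\in A$. The equations in (A1) thus read $y_i=\hat Q_{\hat u_i}(x_i)$. The planes are strictly ordered at interior points, which gives (iii). If $(k,S)\in A$ produces the $r$th jump, then $S=\{i:\hat u_i<t_r\}=S_r$, which gives (iv).

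For the inequality in Corollary 1, take $s\in[0,1]$ and $S=\{i:\hat u_i<s\}$, allowing the empty and full sets. By (6),
$$G_k^{-1}\sum_ig_{ki}(s-\hat u_i)_+\le st_{kS}-\tfrac12t_{kS}^2\le\tfrac12s^2=\int_0^1(s-u)_+\,du .$$
Equality holds in the corollary for affine $\psi$, by the first constraint in (6). Every continuous convex $\psi$ is a uniform limit of affine functions plus non-negative combinations of the functions $(s-\cdot)_+$. This proves the inequality for $g=g_k$, and non-negative combinations give the general case. ∎

### *Proofs of Theorem 3 and Corollary 2*

The function $\tau\mapsto\min(\tau,t)-\tau t$ has total variation $2t(1-t)$. Integration by parts therefore gives
$$|b^W_{kS}-b_{kS}|\le4\Delta(W)\,b_{kS}.$$
Take the data and $A$ as in the preceding proof, and define $a^W$ by $M_A^Ta^W=b_A^W$. Since $M_A$ is invertible, $a_i^W\to\hat u_i-1/2$ as $\Delta(W)\to0$. The finitely many dual inequalities outside $A$ are strict for uniform $W$. Hence there is a $\delta>0$ such that
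$$e_{kS}^Ta^W<b^W_{kS}\qquad\text{for all }(k,S)\notin A,\ \text{whenever }\Delta(W)<\delta .$$

The feasible set of (A1) does not depend on $W$. So $(\hat h,\hat c)$ and $a^W$ are feasible and complementary, and are therefore optimal. Every primal solution is supported on $A$, and thus equals $(\hat h,\hat c)$. The map $(h,c)\mapsto Q^{h,c}$ does not depend on $W$ either, and Lemma A1 gives the first assertion of Theorem 3.

Each $t_{kS}$ is a non-constant rational function of the design. With probability one it avoids the countably many levels in a given sequence of grids, which gives the second assertion.

Under the assumption of Corollary 2, every $t_{kS}$ is a multiple of $1/q$. The integrand defining $\phi_W(t_{kS})$ is then linear on each of the $q$ intervals, so the midpoint rule is exact. Thus (A1) is the same programme for the grid as for uniform $W$. No midpoint equals any $t_{kS}$. By Lemma A1, each grid solution is therefore the restriction of some optimal $Q^{h,c}$, and this fit is constant on each interval. ∎

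### *Proof of Theorem 4*

Write a plane as $\alpha+x^Ts$. Let $\Pi\subset\mathbb R^p$ be defined by
$$0\le s_1\le1,\qquad0\le s_j\le\min(2s_{j-1},\,2-2s_{j-1})\quad(j=2,\dots,p),$$
and write these $3p-1$ affine inequalities as $\ell_r(s)\le0$. Put $\lambda(s)=\frac12\sum_{j=1}^p4^{1-j}s_j$.

Let $T_j$ be the linear interpolant of $t(1-t)$ at the multiples of $2^{-j}$ in $[0,1]$. Then $T_0=0$, and $t+T_j(t)$ is non-decreasing. At $t'=\min(2t,2-2t)$ one has $\{t'+t'(1-t')\}/4=t(1-t)$. It follows that
$$T_{j+1}(t)=\max\big[\{t'+T_j(t')\}/4:\ 0\le t'\le\min(2t,2-2t)\big].$$
By induction, the maximum of $\lambda$ over $\Pi$ for given $s_1$ is $H(s_1)=\{s_1+T_{p-1}(s_1)\}/2$. The function $H$ has slopes in $(0,1)$ and has $2^{p-1}-1$ kinks in $(0,1)$.

Every affine function of $s$ equals $y-x^Ts$ for some observation $(x,y)$. For $C>0$, take the $3p+1$ observations corresponding to the functions $C\ell_r(s)$, $s_1$ and $2-\lambda(s)$. Define
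$$\Gamma_C(\alpha)=\min_s\Big[\sum_r\{C\ell_r(s)-\alpha\}_++(s_1-\alpha)_++\{2-\lambda(s)-\alpha\}_+\Big].$$
Let $0\le\alpha\le1$. The choice $s=0$ shows that $\Gamma_C(\alpha)\le2$, so all minimizers lie in $\Pi_C=\{s:\ell_r(s)\le3/C\text{ for all }r\}$. These compact sets decrease to $\Pi$, on which the first sum vanishes and the last term is positive. Hence, as $C\to\infty$,
$$\Gamma_C(\alpha)\to2-\alpha+\min_{0\le s_1\le1}\{(s_1-\alpha)_+-H(s_1)\}=2-\alpha-H(\alpha).$$
Choose disjoint intervals in $(0,1)$ around the kinks of $H$. For large $C$, the piecewise linear function $\Gamma_C$ is affine on none of them, so it has at least $2^{p-1}-1$ kinks in $(0,1)$. Fix such a $C$.

Add one last observation, with $x_n$ chosen so that $\sum_ix_i=0$. Take $y_n$ so negative that its residual is negative for all $s\in\Pi_C$ and $\alpha\in[0,1]$. The $x_i$ span $\mathbb R^p$ and sum to zero, so Condition 2 holds. The function
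$$\Gamma(\alpha)=\min_s\sum_{i=1}^n(y_i-\alpha-x_i^Ts)_+$$
is convex and piecewise linear, with slopes running from $-n$ to $0$, and it equals $\Gamma_C$ on $[0,1]$.

After minimizing over $s$, the check loss at level $\tau$ is $\Gamma(\alpha)+n(1-\tau)\alpha$ plus a term free of $\alpha$. For all but finitely many $\tau$, the optimal intercept is therefore unique and is a kink of $\Gamma$. Each kink is optimal on an interval of levels of positive length, and the kinks occur in increasing order. Every unconstrained minimizer of (1) thus uses at least $2^{p-1}-1$ planes.

Choose one minimizing $s$ for each kink. This gives an unconstrained minimizer with finitely many planes whose values at the origin are strictly increasing. These planes do not cross on a sufficiently small cube $\mathcal D$ centred at the origin, which is the mean design point. For this cube the constrained and unconstrained minima agree, so every constrained solution is also an unconstrained one. ∎
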